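\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ou}{\overline u}
\newcommand{\ov}{\overline v}
\newcommand{\av}[1]{\langle #1\rangle}
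\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title[Global stabilization of Gray-Scott steady states]
{Global Feedback Stabilization of Gray-Scott Steady States: An Obstruction in Dimensions One and Two and a Construction in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93D15, 35K57, 47H11, 35B25}
\keywords{Gray-Scott system, global stabilization, finite-dimensional feedback, Leray-Schauder degree, boundary spike, Runge approximation, capacity}

\begin{document}

\begin{abstract}
Patel and Biswas proved that every nontrivial steady state of the Gray-Scott system, with equal diffusivities and Neumann boundary conditions, is locally stabilized by a finite-dimensional feedback acting on the first equation in an arbitrary open set. We show that whether this can be made global depends on the dimension. All our feedbacks are static, time-invariant and locally Lipschitz. On suitable dilates of an interval, or of a smooth planar domain with an axis of symmetry, we construct parameters and a steady state for which every locally stabilizing feedback of bounded range has a second equilibrium. The control region may be the dilate of any relatively compact open subset. For this steady state no stabilizing bounded linear feedback yields a global exponential estimate, and on an interval every finite-dimensional stabilizing feedback has a second equilibrium. In dimension three, by contrast, every nontrivial steady state on every smooth domain is globally stabilized from any open set by a Lipschitz finite-dimensional feedback of bounded range, with any prescribed decay rate on bounded sets of data.
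\end{abstract}

\maketitle

\section{Introduction}

Reaction-diffusion systems often have many steady states, and most of the patterned ones are unstable. A local feedback keeps the system near a chosen pattern once it has arrived there. A global feedback must also bring it there from every initial state, and in particular must destroy all competing equilibria. This paper compares the two tasks for the Gray-Scott model \cite{GS84,Pea93}.

\subsection{The Gray-Scott system and its steady states}

Let $\Om\subset\R^d$, $d\in\{1,2,3\}$, be a smooth bounded connected domain, let $\omega\subset\Om$ be open and nonempty, and let $A,B>0$. We study
\begin{equation}\label{eq:GS}
\begin{cases}
\partial_tu-\Delta u-u^2v+Au=\mathbf 1_\omega h & \text{in }(0,\infty)\times\Om,\\
\partial_tv-\Delta v+u^2v-B(1-v)=0 & \text{in }(0,\infty)\times\Om,\\
\partial_\nu u=\partial_\nu v=0 & \text{on }(0,\infty)\times\partial\Om.
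\end{cases}
\end{equation}
Here $u$ is the autocatalyst, $v$ is the substrate, fed at rate $B$, and $h$ is the control. A \emph{steady state} is a time-independent solution $(\ou,\ov)^\top\in H^2(\Om)^2$ with $h=0$. It is \emph{nontrivial} if it differs from $(0,1)^\top$. By the maximum principle, a nontrivial steady state satisfies $\ou>0$ and $0<\ov<1$.

\subsection{The control problem}

Given a steady state, put
\[
Y=(y,z)^\top=(u-\ou,v-\ov)^\top,\qquad Z=L^2(\Om)^2,\qquad X=H^1(\Om)^2 .
\]
Patel and Biswas \cite[Theorem 1.4]{PB} proved that, for every nontrivial steady state and every $\gamma>0$, there are $\rho,C>0$ and a linear feedback of finite rank such that
\begin{equation}\label{eq:local}
\norm{Y(t)}_X\le Ce^{-\gamma t}\norm{Y_0}_X\quad(t\ge0)\qquad\text{whenever }\norm{Y_0}_X<\rho .
\end{equation}
The steady state, the rate and the control region are arbitrary in this statement. We ask whether the restriction on $Y_0$ can be removed by a better choice of feedback.

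\begin{definition}
A \emph{feedback} is a locally Lipschitz map $\cK:X\to L^2(\omega)$ with $\cK(0)=0$. The \emph{closed-loop system} is \eqref{eq:GS} with $h(t)=\cK(Y(t))$. The feedback is \emph{stabilizing} if $Y=0$ is locally asymptotically stable in $X$. It is \emph{finite-dimensional} if its range lies in a finite-dimensional subspace, and \emph{$Z$-Lipschitz} if it is globally Lipschitz for the norm of $Z$.
\end{definition}

The feedback of \cite{PB} is stabilizing, finite-dimensional and $Z$-Lipschitz. Our first result is a counterexample in low dimension.

\begin{theorem}[Obstruction for $d\le2$]\label{thm:no}
Let $\Om_0$ be a bounded interval, or a smooth bounded connected planar domain with an axis of symmetry. Let $\omega_0\Subset\Om_0$ be any nonempty open set. There are $\alpha,\beta>0$ such that, for all large $\ell$, system \eqref{eq:GS} with
\[
\Om=\ell\Om_0,\qquad\omega=\ell\omega_0,\qquad A=\alpha\ell^{-2},\qquad B=\beta\ell^{-4}
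\]
has a nontrivial steady state for which every stabilizing feedback $\cK$ has the following properties.
\begin{enumerate}
\item[(i)] If $\cK$ has bounded range, or if $d=1$ and $\cK$ is finite-dimensional, then the closed-loop system has an equilibrium $Y\ne0$.
\item[(ii)] If $\cK$ is $Z$-Lipschitz, then there are no $C,\gamma>0$ such that
\begin{equation}\label{eq:global}
\norm{Y(t)}_Z\le Ce^{-\gamma t}\norm{Y_0}_X\qquad\text{for all }t\ge0\text{ and all }Y_0\in X.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, no bounded linear operator $Z\to L^2(\omega)$ gives \eqref{eq:local} with $\rho=\infty$, whatever the number and the shape of the actuators. On an interval, the parameters can be chosen so that the second equilibrium is as close as we please to the target in relative $L^2$ distance (Proposition~\ref{prop:near}).

Our second result shows that both parts of Theorem~\ref{thm:no} are false in dimension three.

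\begin{theorem}[Global stabilization for $d=3$]\label{thm:yes}
Let $d=3$, and let $\Om$, $\omega$, $A$, $B$ be arbitrary as above. For every nontrivial steady state and every $\gamma>0$, there is a finite-dimensional $Z$-Lipschitz feedback of bounded range, linear near the origin, for which all closed-loop solutions with $Y_0\in X$ are global and the following holds.
\begin{enumerate}
\item[(i)] For every $\rho>0$, estimate \eqref{eq:local} holds with a constant $C=C(\rho)$.
\item[(ii)] Estimate \eqref{eq:global} holds with the rate $\gamma_0=\min\{\gamma,A/2,B/2\}$ in place of $\gamma$.
\end{enumerate}
\end{theorem}

The reason for the difference is the following. To have a strong effect far from $\omega$, the control must make $|u|$ large along a curve leaving $\omega$, and the reaction then removes the substrate from that curve. For $d\le2$, curves have positive capacity, and this loss starves a spike of $u$ sitting on the boundary. As a result, the equilibria that carry such a spike are separated from all other equilibria, for every control. For $d=3$, curves have zero capacity. The control can then be transmitted along a dense network of curves with negligible loss of substrate.

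Local stabilization of parabolic systems is well understood; see \cite{BW03,BT14}, and \cite{HL} for local controllability of a nonlocal Gray-Scott model. The global and semiglobal results closest to Theorem~\ref{thm:yes} that we know are those of Azmi, Kunisch and Rodrigues \cite{AKR} and Rodrigues \cite{Rod}. Their actuators have small total volume but are spread through the domain, whereas here $\omega$ is prescribed. Karafyllis and Krstic \cite{KK} obtain global boundary stabilization for a class of scalar one-dimensional equations. We know of no earlier global result, positive or negative, on feedback stabilization of \eqref{eq:GS} from a prescribed subdomain.

Several of our tools are classical. Degree obstructions to continuous feedback go back to \cite{KZ84,Bro83}; see the survey \cite{Son99}. Lemma~\ref{lem:index} is a version of Krasnosel'skii's index formula, for which see \cite{Cw06} in infinite dimensions. Coron and Tr\'elat \cite{CT04} showed the importance of the connected components of the set of controlled equilibria for the scalar heat equation. Spikes are studied in \cite{NT93} and, for the Gray-Scott system, in \cite{DKZ97,Wei99}. Lemma~\ref{lem:Runge} is a Runge theorem in the spirit of \cite{Jon75,Pol72}, and the negligibility of sets of small capacity is familiar from \cite{RT75}. Lemma~\ref{lem:path} uses the convex change of variables of \cite{BPG89}, and the problem of joining a local feedback to a global one is treated in finite dimensions in \cite{AP10}. The main new steps are the separation of equilibria uniformly over all controls (Proposition~\ref{prop:gap}) and the replacement of distributed actuators by localized ones inside a nonlinear feedback loop (Section~\ref{sec:yes}).

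\subsection{Perturbation system and abstract formulation}

We allow a general forcing $f(t)\in L^2(\Om)$ in the first equation. Then $Y$ solves
\begin{equation}\label{eq:pert}
y_t=\Delta y-Ay+G+f,\qquad z_t=\Delta z-Bz-G,
\end{equation}
with Neumann conditions, where $G=u^2v-\ou^2\ov=\ou^2z+v(u+\ou)y$. As in \cite{PB}, we write this as
\[
Y'=\cG Y+\cB f+\cN(Y).
\]
Here $\cG$ is the linearized operator, $\cB f=(f,0)^\top$, and $\cN(Y)=(N,-N)^\top$ with $N=\ov y^2+2\ou yz+y^2z$. The map $\cN:X\to Z$ is Lipschitz on bounded sets. The sum $\sigma=y+z$ satisfies the linear equation
\begin{equation}\label{eq:sigma}
\sigma_t=(\Delta-A)\sigma+(A-B)z+f .
\end{equation}

\subsection{Organization of the paper}

Section~\ref{sec:setting} contains notation and a priori bounds. Theorem~\ref{thm:no} is proved in Section~\ref{sec:no} and Theorem~\ref{thm:yes} in Section~\ref{sec:yes}; these two sections are independent. Section~\ref{sec:conseq} gives complements, and Section~\ref{sec:concl} lists what remains open.

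\section{Functional setting and notation}\label{sec:setting}

Let $H=L^2(\Om)$. We write $\norm{\cdot}$ for the norm of $H$ or $Z$, and regard $L^2(\omega)$ as a subspace of $H$. The Neumann Laplacian is $\Delta_N$, with domain $\cD(\Delta_N)\subset H^2\subset C(\overline\Om)$. Let $(\phi_j)$ be an orthonormal basis of eigenfunctions of $-\Delta_N$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Let $P_n$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_n$, acting componentwise on $Z$. The semigroup $S(t)=e^{t(\Delta_N-A)}$ satisfies
\begin{equation}\label{eq:S}
\norm{S(t)}_{\cL(H,C(\overline\Om))}\le C(1+t^{-3/4})e^{-At}.
\end{equation}
Closed-loop systems generate local semiflows on $X$, and their solutions are strong for $t>0$ \cite[Chapter 3]{Hen81}.

\begin{lemma}\label{lem:apriori}
Let $0<\gamma_0\le\frac12\min\{A,B\}$.
\begin{enumerate}
\item[(a)] Solutions of \eqref{eq:pert} preserve the inequalities $0\le v\le1$, and always satisfy
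\begin{equation}\label{eq:z}
|z(t)|\le1+e^{-Bt}e^{t\Delta_N}|z_0| .
\end{equation}
\item[(b)] If $z$ satisfies \eqref{eq:z} and $\sigma$ solves \eqref{eq:sigma} with $\norm{f(t)}\le\Lambda$, then $Y=(\sigma-z,z)^\top$ satisfies
\begin{align*}
\norm{Y(t)}&\le C\big(1+\Lambda+e^{-\gamma_0t}\norm{Y_0}\big),\\
\norm{Y(t)}_{L^\infty}&\le C\big(1+\Lambda+(1+t^{-3/4})e^{-\gamma_0t}\norm{Y_0}\big),
\end{align*}
with $C=C(A,B,\Om)$. Also $\norm{Y(t)}_{L^\infty}\le C(1+\Lambda+\norm{Y_0}_{L^\infty})$.
\item[(c)] If $f=\cF(Y)$ with $\cF:Z\to H$ Lipschitz, then solutions with $Y_0\in X$ are global. They are bounded in $X$ on bounded time intervals, uniformly for $Y_0$ in bounded subsets of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The substrate solves the linear equation $v_t-\Delta v+(B+u^2)v=B$, for which $0$ is a subsolution and $1$ is a supersolution. Write $v=v_1+v_2$, where $v_1$ has datum $\ov$ and source $B$, and $v_2$ has datum $z_0$ and no source. Then $0\le v_1\le1$ and $|v_2|\le e^{-Bt}e^{t\Delta_N}|z_0|$. This proves (a). Part (b) follows from \eqref{eq:S}, \eqref{eq:z} and Duhamel's formula for \eqref{eq:sigma}.

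In (c), the local theory gives a time $\tau>0$ and a bound in $X$ on $[0,\tau]$, both uniform on bounded sets. Gronwall's inequality in \eqref{eq:sigma} bounds $\norm{Y}$, and hence $\norm f$, on bounded intervals. By (b), $Y$ is bounded in $L^\infty$ for $t\ge\tau/2$ on such intervals. The right-hand side of \eqref{eq:pert} is then bounded in $Z$, so $Y$ is bounded in $X$.
\end{proof}

\section{The obstruction in dimensions one and two}\label{sec:no}

Let $d\le2$, and fix $\Om_0$ and $\omega_0$ as in Theorem~\ref{thm:no}. Choose coordinates so that $0\in\partial\Om_0$, the inner normal at $0$ points along the positive $x_d$-axis, and, if $d=2$, $\Om_0$ is invariant under $x_1\mapsto-x_1$. For $R\ge1$, let $D=R\Om_0$, and let $\Gamma$ be the component of $\partial D$ containing $0$. We write $\av q$ for the mean of $q$ over $D$. We take
\[
\Om=A^{-1/2}D,\qquad\omega=A^{-1/2}R\omega_0,\qquad u(x)=A\,p(\sqrt A\,x),\qquad v(x)=q(\sqrt A\,x).
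\]
Consider a time-independent solution of \eqref{eq:GS} with an arbitrary $h\in L^2(\omega)$, and with a feed rate $b>0$ in place of $B$. It becomes a pair $(p,q)\in H^2(D)^2$ with Neumann conditions such that
\begin{equation}\label{eq:pq}
\Delta p-p+p^2q=0\ \text{ in }D\setminus R\overline{\omega_0},\qquad
\Delta q=A\Big(p^2q-\frac{\mu}{|D|}(1-q)\Big)\ \text{ in }D,
\end{equation}
where $\mu=b|D|/A^2$. We call such a pair a \emph{controlled equilibrium of level $\mu$}. The maximum principle, and testing the second equation with $1$ and with $q$, give
\begin{equation}\label{eq:budget}
0\le q\le1,\qquad\int_Dp^2q=\mu(1-\av q)\le\mu,\qquad\int_D|\nabla q|^2\le A\mu .
\end{equation}
If $d=1$, it follows that
\begin{equation}\label{eq:osc}
\norm{q-\av q}_{L^\infty(D)}^2\le A\mu|D| .
\end{equation}

We use the following facts about the equation $\Delta Q-Q+Q^2=0$ in $\R^d$. It has a positive radial solution $Q$, which is radially decreasing and decays exponentially together with its gradient. Every positive solution tending to zero at infinity is a translate of $Q$ \cite{GNN81,Kwo89}. The kernel of $\Delta-1+2Q$ in $H^1(\R^d)$ is spanned by $\partial_1Q,\dots,\partial_dQ$ \cite[Lemma 4.2]{NT93}. For $d=1$ these facts are elementary. Since $\Delta Q(0)\le0$, we have $Q(0)\ge1$. Put
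\[
m=\int_{\{x_d>0\}}Q^2 .
\]
The states that carry a spike on $\Gamma$ are described by the sets
\[
\cO=\Big\{\max_\Gamma pq>\tfrac12,\ \av q>\tfrac1{10}\Big\},\qquad
\cC=\Big\{\max_\Gamma pq\ge\tfrac12,\ \av q\ge\tfrac1{10}\Big\}.
\]
They are respectively open and closed for uniform convergence.

\begin{lemma}\label{lem:limit}
Let $(p_n,q_n)\in\cC$ be controlled equilibria of levels $\mu_n\le5m$, with $R_n\to\infty$ and $A_nR_n^{2-d}\to0$. Center the coordinates at a maximum point of $p_nq_n$ on $\Gamma_n$, with the inner normal along the $x_d$-axis. Along a subsequence, $q_n\to c$ and $p_n\to Q/c$ uniformly on bounded sets, where $c\in(0,1]$ is a constant with
\[
c\le\liminf\av{q_n},\qquad m/c\le\liminf\mu_n .
\]
\end{lemma}

\begin{proof}
We drop the index $n$. Constants do not depend on $n$, and in particular not on the control. Let $\varrho(x)=\operatorname{dist}(x,\partial D)$. By scaling from $\Om_0$, there is $\kappa>0$ such that the collar $\{\varrho\le2\kappa R\}$ does not meet $R\overline{\omega_0}$, and such that $\varrho$ is smooth there with $|\varrho\Delta\varrho|\le\frac12$.

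\emph{Step 1: decomposition of $p$.} The Neumann heat kernel of $D$ is at most $C(1+t^{-d/2})$, uniformly in $R\ge1$, by scaling. Since $d\le2$, the operator $(1-\Delta_N)^{-1}$ is therefore uniformly bounded from $L^1(D)$ to $L^j(D)$ for each finite $j$. By \eqref{eq:budget}, the function $r=(1-\Delta_N)^{-1}(p^2q)$ is bounded in $L^2(D)\cap L^8(D)$. The difference $\theta=p-r$ satisfies $\Delta\theta=\theta$ in the collar and $\partial_\nu\theta=0$ on $\partial D$.

\emph{Step 2: a level set on which the substrate survives.} By \eqref{eq:budget}, Poincar\'e's inequality and the coarea formula, there is $s\in(\kappa R,2\kappa R)$ such that $\Sigma=\{\varrho=s\}$ satisfies
\[
\int_\Sigma(p^2q+r^2)\le\frac CR,\qquad
\int_\Sigma\big(|\nabla q|^2+R^{-2}|q-\av q|^2\big)\le\frac{CA}R .
\]
If $d=2$, then $\Sigma$ consists of closed curves of length comparable to $R$. The one-dimensional Sobolev inequality on each of them gives $\max_\Sigma|q-\av q|^2\le CA$. If $d=1$, we use \eqref{eq:osc}. In both cases
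\begin{equation}\label{eq:Sigma}
\max_\Sigma|q-\av q|^2\le CAR^{2-d}\longrightarrow0 .
\end{equation}
Hence $q\ge\frac1{20}$ on $\Sigma$ for large $n$, and so $\int_\Sigma\theta^2\le C/R$.

\emph{Step 3: bounds between $\Sigma$ and the boundary.} The function $\xi=s^2-\varrho^2$ vanishes on $\Sigma$. It satisfies $\partial_\nu\xi=0$ on $\partial D$ and $-\Delta\xi=2+2\varrho\Delta\varrho\ge1$. Since $\Delta(\theta^2)\ge0$, Green's formula gives
\[
\int_{\{\varrho<s\}}\theta^2\le\int_{\{\varrho<s\}}\theta^2(-\Delta\xi)\le2s\int_\Sigma\theta^2\le C .
\]
Thus $p$ is bounded in $L^2(\{\varrho<\kappa R\})$. Moreover, $q-A\mu|D|^{-1}\xi$ is subharmonic in $\{\varrho<s\}$, with zero normal derivative on $\partial D$. By \eqref{eq:Sigma},
\begin{equation}\label{eq:qupper}
q\le\max_\Sigma q+A\mu|D|^{-1}s^2\le\av q+o(1)\qquad\text{in }\{\varrho<s\}.
\end{equation}

\emph{Step 4: passage to the limit.} Local elliptic estimates on unit balls and half-balls are uniform in $R\ge1$. They show first that $\theta$ is bounded in $L^\infty(\{\varrho<\kappa R-1\})$. Then $p^2q$ is bounded in $L^4$ on unit balls in that region. Hence $p$ and $q$ are bounded in $W^{2,4}$ on unit balls in $\{\varrho<\kappa R/2\}$.

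The domains converge locally and smoothly to the half-space $\{x_d>0\}$. A subsequence of $(p,q)$ therefore converges locally in $C^1$ to a pair $(p_\infty,c)$, and $c$ is constant by \eqref{eq:budget}. The function $U=cp_\infty$ is square integrable and Lipschitz, so it tends to zero at infinity. It solves $\Delta U-U+U^2=0$ with the Neumann condition. It also satisfies $U(0)=\max_{\{x_d=0\}}U\ge\frac12$, so $c>0$.

Extend $U$ evenly to $\R^d$. Since $-\Delta U+U=U^2\ge0$, the maximum principle gives $U>0$. Thus $U=Q(\cdot-a)$ for some $a$. Evenness forces $a_d=0$, and maximality at $0$ forces $a=0$. The two inequalities for $c$ follow from \eqref{eq:qupper}, and from \eqref{eq:budget} with Fatou's lemma.
\end{proof}

\begin{proposition}[Separation of equilibria]\label{prop:gap}
There are $R_0,a_0>0$ such that the following holds when $R\ge R_0$ and $AR^{2-d}\le a_0$. Every controlled equilibrium of level $\mu\le5m$ that lies in $\cC$ lies in $\cO$, and has $\mu>m/2$. If $d=1$, it also satisfies $q\ge\frac1{20}$ in $D$.
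\end{proposition}

\begin{proof}
The last assertion follows from \eqref{eq:osc}. If the others failed, there would be a sequence of counterexamples to which Lemma~\ref{lem:limit} applies. Along the subsequence given there,
\[
\max_{\Gamma_n}p_nq_n\to Q(0)\ge1,\qquad\liminf\av{q_n}\ge c\ge\tfrac15,\qquad\liminf\mu_n\ge m .
\]
This is a contradiction.
\end{proof}

We next show that $\cO$ contains a steady state of the uncontrolled system.

\begin{lemma}\label{lem:exist}
Fix $M\in(4m,5m]$. For every large $R$ and every $A>0$ that is small enough in terms of $R$, there is a pair $(p,q)\in\cO$ with Neumann conditions that solves both equations of \eqref{eq:pq} in all of $D$, with $\mu=M$.
\end{lemma}

\begin{proof}
If $d=2$, all function spaces in this proof consist of functions even in $x_1$.

\emph{Step 1: the scalar problem.} Define $E(U)=U-(1-\Delta_N)^{-1}U^2$ on $H^1(D)$. The Sobolev and trace constants of $D$ are uniform in $R\ge1$, so $E'$ is Lipschitz uniformly in $R$. We have
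\[
\ip{E(Q)}\varphi_{H^1}=\int_{\partial D}\varphi\,\partial_\nu Q .
\]
On $\partial D$ we have $|x\cdot\nu|\le C|x|^2/R$. Hence $|\partial_\nu Q|\le C|x||\nabla Q|/R\le C/R$, and $\norm{E(Q)}_{H^1}\le CR^{-1/2}$.

We claim that $E'(Q)$ has a uniformly bounded inverse for large $R$. It is a compact perturbation of the identity, so it suffices to exclude a sequence with $R_n\to\infty$, $\norm{\varphi_n}_{H^1}=1$ and $E'(Q)\varphi_n\to0$. A weak local limit of $\varphi_n$, extended evenly across $\{x_d=0\}$, lies in the kernel of $\Delta-1+2Q$. It is even in every variable, so it vanishes. By local compactness and the decay of $Q$, we get $\int Q\varphi_n^2\to0$. This contradicts
\[
1=\ip{E'(Q)\varphi_n}{\varphi_n}_{H^1}+2\int_DQ\varphi_n^2 .
\]

The contraction principle now gives a zero $U_R$ of $E$ such that $\norm{U_R-Q}_{H^1(D)}\to0$ and $E'(U_R)$ is invertible. Thus $m_R=\int_DU_R^2\to m$. By the trace inequality, $\max_\Gamma U_R>\frac34$ for large $R$.

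\emph{Step 2: the system.} Fix such an $R$ with $4m_R<M$, and let $c\in(\frac12,1)$ solve $Mc(1-c)=m_R$. Put $g=p^2q-M(1-q)/|D|$. The system is equivalent to the vanishing of
\[
\Big(\Delta p-p+p^2q,\ \ \Delta q-A(g-\av g),\ \ \int_Dg\Big).
\]
We regard this as a smooth map of $(p,q)\in\cD(\Delta_N)^2$, on $D$, with values in $L^2\times\{\varphi\in L^2:\av\varphi=0\}\times\R$. At $A=0$ it vanishes at $(U_R/c,c)$.

Consider the linearization at this point. The second equation determines $\dot q$ up to an additive constant $a$. The first then determines $\dot p$, because $\Delta_N-1+2U_R$ is invertible. Since $(\Delta-1+2U_R)U_R=U_R^2$, the constant $a$ contributes $-aU_R/c^2$ to $\dot p$. Its coefficient in the third equation is therefore
\[
M-\frac{m_R}{c^2}=\frac{M(2c-1)}c\ne0 .
\]
So the linearization is an isomorphism. The implicit function theorem gives a solution for small $A$. It is uniformly close to $(U_R/c,c)$, and hence lies in $\cO$.
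\end{proof}

For a feedback $\cK$, write the closed-loop system as $Y'=LY+F(Y)$, where $L=\Delta_N-1$. The map $F:X\to Z$ is locally Lipschitz and $F(0)=0$. The equilibria are the fixed points of $\Theta=(-L)^{-1}F$.

\begin{lemma}\label{lem:index}
If $\cK$ is stabilizing, then $0$ is an isolated fixed point of $\Theta$ in $X$, of Leray-Schauder index $1$.
\end{lemma}

\begin{proof}
Choose a closed ball $\mathbb B\subset X$ around $0$ such that the solutions $Y(t;Y_0)$ with $Y_0\in\mathbb B$ stay in a set where $F$ is bounded, and tend to $0$. For $0<T<\infty$, define
\begin{align*}
\Theta_T(Y_0)&=(I-e^{TL})^{-1}\int_0^Te^{(T-s)L}F(Y(s;Y_0))\,ds\\
&=\int_0^\infty e^{\tau L}F\big(Y(T\lceil\tau/T\rceil-\tau;Y_0)\big)\,d\tau .
\end{align*}
Set $\Theta_0=\Theta$ and $\Theta_\infty=0$. For $0\le\vartheta<1$ we have $\norm{(-L)^{\vartheta}e^{\tau L}}\le C\tau^{-\vartheta}e^{-\tau/2}$. With $\vartheta=\frac34$, this shows that all the maps $\Theta_T$ take values in one compact subset of $X$.

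With $\vartheta=\frac12$, dominated convergence shows that $(T,Y_0)\mapsto\Theta_T(Y_0)$ is continuous on $[0,\infty]\times\mathbb B$. At $T=\infty$ we use that $Y(s_n;Y_n)\to0$ whenever $Y_n$ converges in $\mathbb B$ and $s_n\to\infty$. This follows from stability, attractivity and continuous dependence.

For $0<T<\infty$, a fixed point of $\Theta_T$ is a $T$-periodic point, and for $T=0$ it is an equilibrium. In $\mathbb B$, the only such point is $0$. Homotopy invariance gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Fix $M\in(4m,5m]$ and a large $R\ge R_0$. Put $\alpha=R^2$ and $\beta=MR^4/|D|$. Then $\ell\Om_0=A^{-1/2}D$, and the feed rate $B$ corresponds to the level $M$. For large $\ell$, Proposition~\ref{prop:gap} applies, and Lemma~\ref{lem:exist} gives a steady state $(\ou,\ov)^\top\in\cO$. Here and below we identify $(u,v)$ with $(p,q)$.

Let $\cK$ be stabilizing. We keep $\cK$ fixed and lower the feed rate from $B$ to $b_0=Bm/(2M)$, which corresponds to the level $m/2$. The closed-loop equilibria with feed rate $b$ are the fixed points of
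\[
\Theta^b(Y)=(-L)^{-1}\big(F(Y)+(b-B)(0,1-v)^\top\big).
\]
This map is continuous from $[b_0,B]\times X$ to $H^2(\Om)^2$. Let $\cS$ be the set of pairs $(b,Y)$ such that $\Theta^b(Y)=Y$ and $(u,v)\in\cO$. On $\cS$ we have $0\le v\le1$, $\norm{\nabla v}^2\le B|\Om|$, and
\begin{equation}\label{eq:sum}
(A-\Delta_N)(u+v)=\cK(Y)+Av+b(1-v).
\end{equation}

\emph{Step 1: if $\cK(Y)$ is bounded on $\cS$, there is a second equilibrium in $\cO$.} In this case \eqref{eq:sum} bounds $u$ in $L^\infty$, and the equations then bound $\cS$ in $H^2$. On the set of all fixed points, convergence in $X$ implies convergence in $H^2$, and hence uniform convergence. So $\cS$ is relatively open in that set. By Proposition~\ref{prop:gap}, $\cO$ may be replaced by $\cC$ in the definition of $\cS$, so $\cS$ is also closed. Thus $\cS$ is compact in $[b_0,B]\times X$, and lies at positive distance from the other fixed points.

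Choose a bounded relatively open neighborhood $\cW$ of $\cS$ such that $\overline\cW$ contains no other fixed point and $F$ is bounded on $\overline\cW$. Then $(b,Y)\mapsto\Theta^b(Y)$ is compact on $\overline\cW$. The degree of $I-\Theta^b$ on the slice $\cW_b$ is therefore independent of $b$. By Proposition~\ref{prop:gap}, $\cS$ has no point with $b=b_0$, so this degree is zero. At $b=B$, the fixed point $Y=0$ has index $1$ by Lemma~\ref{lem:index}. Hence $\cS$ contains a point $(B,Y)$ with $Y\ne0$.

\emph{Step 2: proof of} (i). If $\cK$ has bounded range, Step 1 applies directly. Suppose that $d=1$ and that $\cK$ takes values in a finite-dimensional space $\cU$. On $\cS$ we have $v\ge\frac1{20}$ and $\int u^2v\le B|\Om|$, so $u$ is bounded in $H$. By \eqref{eq:sum}, $(A-\Delta_N)^{-1}\cK(Y)$ is bounded in $H$. The operator $(A-\Delta_N)^{-1}$ is injective on $\cU$, so $\cK(Y)$ is bounded. Step 1 applies again.

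\emph{Step 3: proof of} (ii). Suppose that $\cK$ is $Z$-Lipschitz and that \eqref{eq:global} holds. Let $(b,Y_0)\in\cS$. By \eqref{eq:sum} and the bounds on $v$,
\[
\norm{Y_0}_X\le C_1(1+\norm{Y_0}),
\]
with $C_1$ uniform on $\cS$. Let $Y(t)$ be the closed-loop solution with feed rate $B$ and datum $Y_0$. Its substrate stays in $[0,1]$. By \eqref{eq:sum}, the function $w(t)=\sigma(t)-\sigma(0)$ satisfies
\[
w_t=(\Delta-A)w+\cK(Y(t))-\cK(Y_0)+g,\qquad|g|\le A+B,\qquad w(0)=0 .
\]
Also $\norm{Y(t)-Y_0}\le\norm{w(t)}+2|\Om|^{1/2}$. Gronwall's inequality gives $\norm{Y(T)-Y_0}\le C_T$, uniformly on $\cS$. Choose $T$ with $CC_1e^{-\gamma T}\le\frac12$. Then \eqref{eq:global} yields
\[
\norm{Y_0}\le C_T+\norm{Y(T)}\le C_T+\tfrac12(1+\norm{Y_0}).
\]
Thus $\cS$ is bounded in $Z$, and $\cK$ is bounded on $\cS$. Step 1 gives a nonzero equilibrium, which contradicts \eqref{eq:global}.
\end{proof}

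\section{Global stabilization in dimension three}\label{sec:yes}

Let $d=3$. Fix a nontrivial steady state and $\gamma>0$. By \cite[Theorem 3.7]{PB}, there is a bounded finite-rank operator $K:Z\to L^2(\omega)$ such that $\norm{e^{t(\cG+\cB K)}}_{\cL(Z)}\le Ce^{-3\gamma t}$. Since $K$ has finite rank, $KP_n\to K$ in norm. So for some $n_0$, the operator $K_0=KP_{n_0}$ satisfies
\[
\norm{e^{t(\cG+\cB K_0)}}_{\cL(Z)}\le Ce^{-2\gamma t}.
\]
By linearized stability \cite[Theorem 5.1.1]{Hen81}, the feedback $K_0$ satisfies \eqref{eq:local} for some $\rho$ and $C$. Let $\cU_0\subset L^2(\omega)$ be the range of $K_0$.

We first extend $K_0$ to a global feedback that is allowed to act on all of $\Om$. We then move its actuators into $\omega$.

\begin{lemma}\label{lem:path}
Let $K_1\in\cL(Z,H)$ be such that $\cG+\cB K_1$ is exponentially stable. There is a Lipschitz path $(K_s)_{0\le s\le1}$ in $\cL(Z,H)$ from $K_0$ to $K_1$ such that the semigroups generated by $\cG_s=\cG+\cB K_s$ decay exponentially, uniformly in $s$.
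\end{lemma}

\begin{proof}
For $i=0,1$, put $W_i=\delta I+\int_0^\infty e^{t\cG_i}e^{t\cG_i^*}\,dt$. For $\varphi\in\cD(\Delta_N)^2$ and small $\delta>0$,
\[
2\ip{W_i\varphi}{\cG_i^*\varphi}=2\delta\ip\varphi{\cG_i^*\varphi}-\norm\varphi^2\le-\tfrac12\norm\varphi^2,
\]
because $\cG_i$ is a bounded perturbation of $\Delta_N$. Define
\[
W_s=(1-s)W_0+sW_1,\qquad K_s=\big((1-s)K_0W_0+sK_1W_1\big)W_s^{-1}.
\]
The quantity $\ip{W_s\varphi}{\cG_s^*\varphi}=\ip{W_s\varphi}{\cG^*\varphi}+\ip{\cB K_sW_s\varphi}\varphi$ is affine in $s$. Hence it is at most $-\frac14\norm\varphi^2$ for all $s$. Since $\delta I\le W_s\le CI$, the semigroups $e^{t\cG_s^*}$ decay uniformly, and so do their adjoints.
\end{proof}

\begin{proposition}[A distributed global feedback]\label{prop:ideal}
There are $r_0,\Lambda>0$ and a Lipschitz map $\cF:Z\to H$ with $\norm{\cF(Y)}\le\Lambda$ for all $Y$ and $\cF(Y)=K_0Y$ for $\norm Y\le r_0$, which has the following property. For all $R,\eta>0$ there is $T>0$ such that every solution of \eqref{eq:pert} with $f=\cF(Y)$, $Y_0\in X$ and $\norm{Y_0}_{L^\infty}\le R$ satisfies $\norm{Y(T)}\le\eta$.
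\end{proposition}

\begin{proof}
\emph{Step 1: definition of $\cF$.} Put
\[
C_*=2\Big(1+\frac BA\Big)+\int_0^\infty\norm{S(t)}_{\cL(H,L^\infty)}\,dt,\qquad R_*=C_*+3 .
\]
Let $b_*$ bound both $\ou^2$ and $|v(u+\ou)|$ when $|y|,|z|\le R_*$. For such $y$ and $z$,
\[
G(y-z)\le b_*y^2+2b_*|y||z|\le\Big(b_*+\frac{2b_*^2}B\Big)y^2+\frac B2z^2 .
\]
Let $k=b_*+2b_*^2/B+B/2$ and $K_1Y=-ky$. Testing \eqref{eq:pert} with $Y$ gives
\begin{equation}\label{eq:diss}
\frac d{dt}\norm Y^2\le-B\norm Y^2\qquad\text{whenever }f=K_1Y\text{ and }|y|,|z|\le R_* .
\end{equation}
The same computation applies to the linearized system, so Lemma~\ref{lem:path} provides a path $K_s$.

Let $\Lambda=1+kR_*|\Om|^{1/2}$, and let $\pi$ be the projection of $H$ onto its closed ball of radius $\Lambda$. Let $\varepsilon,r_1>0$ be small numbers, to be fixed in Step 3, with $r_1\max_s\norm{K_s}\le1$. Define
\[
s(r)=\min\big\{1,\max\{0,1+\varepsilon\log(r/r_1)\}\big\},\qquad\cF(Y)=\pi\big(K_{s(\norm Y)}Y\big).
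\]
Since $r|s'(r)|\le\varepsilon$, the map $\cF$ is Lipschitz. It equals $K_0Y$ for $\norm Y\le r_0=r_1e^{-1/\varepsilon}$.

\emph{Step 2: entering the ball of radius $r_1$.} In the rest of the proof, all waiting times are uniform over data with $\norm{Y_0}_{L^\infty}\le R$. Along a solution we can write
\[
\cF(Y(t))=-\kappa(t)y+g,\qquad0\le\kappa(t)\le k,\qquad\norm g\le1 .
\]
Indeed, we take $g=0$ when $\norm Y\ge r_1$, and $\kappa=0$ otherwise. Equation \eqref{eq:sigma} becomes
\[
\sigma_t=\Delta\sigma-(A+\kappa)\sigma+(A-B+\kappa)z+g .
\]
By \eqref{eq:z}, $|z|\le2$ after some time $t_*$. We have $|A-B+\kappa|\le(1+B/A)(A+\kappa)$ and
\[
\int_{t_*}^t(A+\kappa(\tau))\exp\Big(-\int_\tau^t(A+\kappa)\Big)d\tau\le1 .
\]
Duhamel's formula therefore gives $\norm{\sigma(t)}_{L^\infty}\le e^{-A(t-t_*)}\norm{\sigma(t_*)}_{L^\infty}+C_*$. By Lemma~\ref{lem:apriori}(b), it follows that $|y|,|z|\le R_*$ after a uniform time. From then on the projection $\pi$ is inactive, and \eqref{eq:diss} holds whenever $\norm Y\ge r_1$. So $\norm Y\le r_1$ at all times after a further uniform time.

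\emph{Step 3: decay inside that ball.} Choose $T_1$ with $\norm{e^{T_1\cG_s}}\le\frac14$ for all $s$. We claim that, once $|y|,|z|\le R_*$ and $\norm Y\le r_1$ hold permanently,
\begin{equation}\label{eq:half}
\norm{Y(t'+T_1)}\le\tfrac12\norm{Y(t')} .
\end{equation}
This will prove the proposition. The constants below do not depend on $\varepsilon$ or $r_1$.

The energy inequality gives $\norm{Y(t_2)}\le e^{C(t_2-t_1)}\norm{Y(t_1)}$ for $t_2\ge t_1\ge t'$. If \eqref{eq:half} fails, then $\norm{Y(t)}/\norm{Y(t')}$ is therefore bounded above and below by positive constants on $[t',t'+T_1]$. Hence $|s(\norm{Y(t)})-s_0|\le C\varepsilon$ on this interval, where $s_0=s(\norm{Y(t')})$.

Since $Y$ is bounded pointwise, $\norm{\cN(Y)}_{L^{6/5}}\le C\norm Y^{5/3}$. Let $V(t)=Y(t)-e^{(t-t')\cG_{s_0}}Y(t')$. Testing its equation with $V$ and using $H^1\subset L^6$, we obtain
\[
\frac d{dt}\norm V^2\le C\norm V^2+C\big(\varepsilon+r_1^{2/3}\big)^2\norm{Y(t')}^2 .
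\]
For small $\varepsilon$ and $r_1$, this gives $\norm{V(t'+T_1)}\le\frac14\norm{Y(t')}$. So \eqref{eq:half} holds after all.
\end{proof}

The next lemma is the only place where $d=3$, rather than $d\le3$, is needed.

\begin{lemma}[Approximation outside a set of small capacity]\label{lem:Runge}
For every $\eta>0$ there is $\chi\in H^1(\Om)$, with $0\le\chi\le1$ and $\norm\chi_{H^1}\le\eta$, such that $L^2(\omega)$ is dense in $H$ for the norm
\[
[g]_\chi=\int_0^\infty\norm{(1-\chi)S(t)g}\,dt+\norm{S(\tfrac12)g} .
\]
\end{lemma}

\begin{proof}
Join a fixed point of $\omega$ to each point of a dense sequence in $\Om$ by a polygonal path in $\Om$. In $\R^3$, a logarithmic cutoff in the distance to a segment has arbitrarily small $H^1$ norm. So for $j\ge1$ there is $\chi_j\ge0$, equal to $1$ on a connected open neighborhood $W_j\subset\Om$ of the $j$th path, with $\norm{\chi_j}_{H^1}\le2^{-j}\eta$. Let $\chi=\min\{1,\sum_j\chi_j\}$ and $W=\bigcup_jW_j$. The set $W$ is open, connected and dense in $\Om$. It meets $\omega$, and $\chi=1$ on $W$.

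A linear functional on $H$ that is continuous for $[\cdot]_\chi$ has the form $g\mapsto\ip g\Phi$, where
\[
\Phi=\int_0^\infty S(t)\big[(1-\chi)\varphi(t)\big]dt+S(\tfrac12)\varphi_1,\qquad\varphi\in L^\infty(0,\infty;H),\quad\varphi_1\in H .
\]
By \eqref{eq:S}, $\Phi$ is continuous on $\overline\Om$. Moreover, $\Phi$ is the value at $\tau=0$ of
\[
\Phi(\tau)=\int_{-\infty}^{\min\{\tau,0\}}S(\tau-t)\big[(1-\chi)\varphi(-t)\big]dt+S(\tau+\tfrac12)\varphi_1,\qquad\tau>-\tfrac12 .
\]
This function is continuous in $\tau$ with values in $H$. It solves $\partial_\tau\Phi=(\Delta-A)\Phi$ in $(-\frac12,\infty)\times W$, because the source vanishes there. Local solutions of the heat equation are smooth, and real analytic in $x$ at each fixed time. Hence $\Phi$ is real analytic in $W$.

If the functional vanishes on $L^2(\omega)$, then $\Phi=0$ in $\omega$. By analyticity, $\Phi=0$ in $W$, and by continuity, $\Phi=0$ in $\Om$. The Hahn-Banach theorem completes the proof.
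\end{proof}

\begin{lemma}\label{lem:Psi}
There are functions $\chi_n\in H^1(\Om)$ with $0\le\chi_n\le1$, and bounded finite-rank operators $\Psi_n:H\to L^2(\omega)$ equal to the identity on $\cU_0$, such that
\begin{multline*}
\eta_n:=\norm{\chi_n}_{H^1}+\int_0^\infty\norm{(1-\chi_n)S(t)(\Psi_n-I)}_{\cL(H)}\,dt\\
+\norm{P_n(\Psi_n-I)}_{\cL(H)}+\norm{S(1)(\Psi_n-I)}_{\cL(H,L^\infty)}\longrightarrow0 .
\end{multline*}
\end{lemma}

\begin{proof}
Take $\chi_n$ from Lemma~\ref{lem:Runge} with $\eta=1/n$. For $j\le n$, choose $\psi_j\in L^2(\omega)$ with $[\psi_j-\phi_j]_{\chi_n}\le n^{-2}e^{-\lambda_n/2}$. Let $\Pi$ be the orthogonal projection onto $\cU_0$, and put
\[
\Psi_nf=\Pi f+\sum_{j\le n}\ip{(I-\Pi)f}{\phi_j}\psi_j .
\]
Then
\[
(\Psi_n-I)f=\sum_{j\le n}\ip{(I-\Pi)f}{\phi_j}(\psi_j-\phi_j)-(I-P_n)(I-\Pi)f .
\]
We have $\norm{P_ng}\le Ce^{\lambda_n/2}\norm{S(\frac12)g}$ and $\norm{S(1)g}_{L^\infty}\le C\norm{S(\frac12)g}$. So the sum contributes $O(1/n)$ to $\eta_n$. The last term contributes at most $(A+\lambda_{n+1})^{-1}+Ce^{-\lambda_{n+1}/2}$.
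\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
For $n\ge n_0$, define
\[
\cK_n(Y)=\Psi_n\cF(P_nY).
\]
This feedback is finite-dimensional and $Z$-Lipschitz, and it has bounded range. It equals $K_0Y$ when $\norm{P_nY}\le r_0$. Closed-loop solutions are global by Lemma~\ref{lem:apriori}(c).

Fix $\rho_0,C_0$ such that $K_0$ satisfies \eqref{eq:local} with these constants and $C_0\rho_0\le r_0$. Then every $\cK_n$ satisfies \eqref{eq:local} with the same constants. We will show that, for large $n$, every solution enters the ball $\{\norm Y_X<\rho_0\}$. Until $n$ is fixed, constants do not depend on $n$ or $Y_0$.

\emph{Step 1: removal of the large part of $u$.} Let $Y$ be a closed-loop solution. Put $f(t)=\cF(P_nY(t))$ and
\[
e(t)=\int_0^tS(t-\tau)(\Psi_n-I)f(\tau)\,d\tau,\qquad\widetilde Y=(y-e,z)^\top,\qquad\widetilde u=u-e .
\]
We have no uniform bound on $\norm{e(t)}$. However, with $\zeta=1-\chi_n$, Lemma~\ref{lem:Psi} gives
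\begin{equation}\label{eq:e}
\norm{\zeta e(t)}+\norm{P_ne(t)}\le C\eta_n\qquad(t\ge0).
\end{equation}
The function $\widetilde\sigma=\sigma-e$ solves \eqref{eq:sigma} with the forcing $f$, and $\norm f\le\Lambda$. By Lemma~\ref{lem:apriori}(b), there is a constant $R_1$ such that
\begin{equation}\label{eq:absorb}
\norm{\widetilde Y(t)}_{L^\infty}\le R_1\qquad\text{for }t\ge t_0:=1+\gamma_0^{-1}\log(1+\norm{Y_0}).
\end{equation}

\emph{Step 2: comparison with the distributed feedback.} Let $\eta\in(0,r_0/3]$, and let $T$ be given by Proposition~\ref{prop:ideal} for $R_1$ and $\eta$. Fix any $t'\ge t_0$. Let $Y^*$ solve \eqref{eq:pert} with the forcing $\cF(Y^*)$ and $Y^*(t')=\widetilde Y(t')$, and mark its components with a star. By Lemma~\ref{lem:apriori}(b), $Y^*$ is bounded in $L^\infty$. The energy inequality then gives
\begin{equation}\label{eq:tail}
\int_{t'}^{t'+T}\norm{(I-P_n)Y^*}^2dt\le\lambda_{n+1}^{-1}\int_{t'}^{t'+T}\norm{\nabla Y^*}^2dt\le C_T\lambda_{n+1}^{-1}.
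\end{equation}

The differences $a=\widetilde\sigma-\sigma^*$ and $g=z-z^*$ vanish at time $t'$ and are bounded in $L^\infty$. They satisfy
\begin{align*}
a_t-\Delta a+Aa&=(A-B)g+\cF(P_nY)-\cF(Y^*),\\
g_t-\Delta g+(B+u^2)g&=-\big[(a-g)(\widetilde u+u^*)+2\widetilde ue+e^2\big]v^* .
\end{align*}
Test the first equation with $a$. Since
\[
P_nY-Y^*=P_n(\widetilde Y-Y^*)+(P_ne,0)^\top-(I-P_n)Y^*,
\]
we obtain
\[
\frac d{dt}\norm a^2\le C\big(\norm a^2+\norm g^2+\norm{P_ne}^2+\norm{(I-P_n)Y^*}^2\big).
\]
Test the second equation with $\zeta^2g\in H^1(\Om)$. The term $(B+u^2)\zeta^2g^2$ is nonnegative, and
\[
\nabla g\cdot\nabla(\zeta^2g)\ge-g^2|\nabla\chi_n|^2 .
\]
Because $g$, $\widetilde u$, $u^*$ and $v^*$ are bounded, it follows that
\[
\frac d{dt}\norm{\zeta g}^2\le C\big(\norm a^2+\norm{\zeta g}^2+\norm{\zeta e}^2+\norm{\nabla\chi_n}^2\big).
\]
Finally, $\norm g\le\norm{\zeta g}+C\norm{\chi_n}$. Gronwall's inequality, \eqref{eq:e} and \eqref{eq:tail} now yield
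\[
\norm{\widetilde Y(t'+T)-Y^*(t'+T)}^2\le C_T\big(\eta_n^2+\lambda_{n+1}^{-1}\big).
\]
Since $\norm{Y^*(t'+T)}\le\eta$ and $t'\ge t_0$ is arbitrary, we conclude that for large $n$
\begin{equation}\label{eq:small}
\norm{\widetilde Y(t)}\le2\eta\qquad\text{for all }t\ge t_0+T .
\end{equation}

\emph{Step 3: the large part disappears.} By \eqref{eq:e} and \eqref{eq:small}, for large $n$ we have $\norm{P_nY(t)}\le r_0$ for $t\ge t_0+T$. At these times $f=K_0Y\in\cU_0$, so $(\Psi_n-I)f=0$. For $t\ge t_0+T+1$, Lemma~\ref{lem:Psi} therefore gives
\[
\norm{e(t)}_{L^\infty}\le\int_0^{t_0+T}e^{-A(t-\tau-1)}\norm{S(1)(\Psi_n-I)f(\tau)}_{L^\infty}\,d\tau\le\frac{\Lambda\eta_n}A .
\]
Hence, for large $n$ and these $t$, we have $\norm{Y(t)}_{L^\infty}\le R_1+1$ and $\norm{Y(t)}\le3\eta$, and the control equals $K_0Y$. It follows that $\norm{Y_t-\Delta Y}\le C\eta$. By parabolic smoothing,
\[
\norm{Y(t_1)}_X\le C_2\eta,\qquad t_1=t_0+T+2,
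\]
where $C_2$ does not depend on $\eta$. We now fix $\eta$ with $C_2\eta<\rho_0$, then $T$, and then $n$. With $\cK=\cK_n$, every solution satisfies
\begin{equation}\label{eq:late}
\norm{Y(t)}_X\le C_0\rho_0e^{-\gamma(t-t_1)}\qquad(t\ge t_1).
\end{equation}

\emph{Step 4: the estimates.} Both assertions hold for $\norm{Y_0}_X<\rho_0$, so assume $\norm{Y_0}_X\ge\rho_0$. If $\norm{Y_0}_X<\rho$, then $t_1$ is bounded in terms of $\rho$. Assertion (i) follows from \eqref{eq:late} and Lemma~\ref{lem:apriori}(c).

For (ii), note that $e^{\gamma_0t_1}\le C(1+\norm{Y_0})\le C\norm{Y_0}_X$. For $t\ge t_1$, the estimate follows from \eqref{eq:late}. For $t\le t_1$, Lemma~\ref{lem:apriori}(b), applied with the bound on the range of $\cK$, gives
\[
\norm{Y(t)}\le C\big(1+e^{-\gamma_0t}\norm{Y_0}\big)\le Ce^{-\gamma_0t}\big(e^{\gamma_0t_1}+\norm{Y_0}\big)\le Ce^{-\gamma_0t}\norm{Y_0}_X . \qedhere
\]
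\end{proof}

\section{Consequences and special cases}\label{sec:conseq}

On an interval, the obstruction bounds the basin of attraction of all these feedbacks at once.

\begin{proposition}\label{prop:near}
Let $d=1$ and $\eta>0$. In Theorem~\ref{thm:no}, the constants $\alpha,\beta$ can be chosen so that, for all large $\ell$ and every feedback covered by part \textup{(i)}, there is a second equilibrium $(u,v)^\top$ with
\[
\norm{u-\ou}\le\eta\norm{\ou},\qquad\norm{v-\ov}_{L^\infty}\le\eta .
\]
\end{proposition}

\begin{proof}
The target and the second equilibrium found in the proof of Theorem~\ref{thm:no} are both controlled equilibria of level $M$ in $\cO$. It therefore suffices to show the following. If $(p_n,q_n)\in\cO$ are controlled equilibria of levels $M_n\downarrow4m$, with $R_n\to\infty$ and $A_nR_n\to0$, then
\[
\norm{p_n-2Q}_{L^2(D_n)}+\norm{q_n-\tfrac12}_{L^\infty(D_n)}\to0 .
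\]
Here $\Gamma_n=\{0\}$. Pass to a subsequence as in Lemma~\ref{lem:limit}. By \eqref{eq:osc}, $q_n\to c$ uniformly on $D_n$. Then \eqref{eq:budget} gives $\int p_n^2\to4m(1-c)/c$, while Fatou's lemma gives $\liminf\int p_n^2\ge m/c^2$. Thus $4c(1-c)\ge1$, which forces $c=\frac12$. So $\int p_n^2\to4m$, and the local convergence $p_n\to2Q$ is convergence in $L^2(D_n)$.
\end{proof}

\begin{remark}[Sign of the second equilibrium]
As in \cite{PB}, we impose no sign on $u$, and the second equilibrium may have $u<0$ somewhere. Suppose that $d=1$ and that the feedback in Theorem~\ref{thm:no}(i) respects positivity, in the sense that $\cK(Y)\ge0$ a.e.\ on $\omega\cap\{u=0\}$ whenever $u\ge0$. Then a second equilibrium with $u\ge0$ exists. To see this, repeat Steps 1 and 2 of the proof with $\cK(u^+-\ou,z)$ in place of $\cK(Y)$. This map is continuous on $X$ and coincides with $\cK$ near $0$, which is all that those steps use. Testing the first equation with $u^-$ shows that the resulting equilibrium has $u\ge0$.
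\end{remark}

\begin{remark}[Linear feedback in the plane]
Let $d=2$ and let $\cK\in\cL(Z,L^2(\omega))$ be stabilizing. If $w\mapsto(A-\Delta_N)w-\cK(w,0)$ is injective, then it is invertible, and \eqref{eq:sum} bounds $u+v$ on $\cS$. So in this case the closed-loop system of Theorem~\ref{thm:no} has a second equilibrium as well.
\end{remark}

\begin{remark}[The hypotheses of Theorem~\ref{thm:no}]
The symmetry of $\Om_0$ is used only to produce a steady state in Lemma~\ref{lem:exist}. On any smooth planar domain, under the hypotheses of Proposition~\ref{prop:gap}, conclusions (i) and (ii) hold for every steady state in $\cO$ of level at most $5m$. Some restriction on $\omega_0$ is necessary. If $\omega=\Om$, the proof of Theorem~\ref{thm:yes} works for $d\le2$ too, with $\chi_n=0$ and $\psi_j=\phi_j$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Among the dimensions $d\le3$ treated in \cite{PB}, dimension three is the only one in which every nontrivial steady state can be globally stabilized, from every open set, by a static feedback of bounded range. In dimensions one and two, a boundary spike gives a counterexample even when the control acts everywhere outside a boundary layer whose relative width is as small as we please.

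Our results leave several cases open. The feedback of Theorem~\ref{thm:yes} is nonlinear, and we do not know whether a linear one would suffice. Theorem~\ref{thm:no} does not cover time-dependent or dynamic feedback. In the plane, it does not cover feedbacks that are neither of bounded range nor $Z$-Lipschitz, and for $Z$-Lipschitz feedbacks of unbounded range it excludes the exponential estimate \eqref{eq:global} rather than mere global convergence. Finally, both proofs use the equality of the diffusion coefficients.

\begin{thebibliography}{99}

\bibitem{AP10} V. Andrieu and C. Prieur, Uniting two control Lyapunov functions for affine systems, \emph{IEEE Trans. Automat. Control} 55 (2010), 1923--1927.

\bibitem{AKR} B. Azmi, K. Kunisch and S. S. Rodrigues, Saturated feedback stabilizability to trajectories for the Schl\"ogl parabolic equation, arXiv:2111.01329.

\bibitem{BT14} M. Badra and T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 924--956.

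\bibitem{BW03} V. Barbu and G. Wang, Internal stabilization of semilinear parabolic systems, \emph{J. Math. Anal. Appl.} 285 (2003), 387--407.

\bibitem{BPG89} J. Bernussou, P. L. D. Peres and J. C. Geromel, A linear programming oriented procedure for quadratic stabilization of uncertain systems, \emph{Systems Control Lett.} 13 (1989), 65--72.

\bibitem{Bro83} R. W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983, 181--191.

\bibitem{CT04} J.-M. Coron and E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43 (2004), 549--569.

\bibitem{Cw06} A. \'Cwiszewski, Topological degree methods for perturbations of operators generating compact $C_0$ semigroups, \emph{J. Differential Equations} 220 (2006), 434--477.

\bibitem{DKZ97} A. Doelman, T. J. Kaper and P. A. Zegeling, Pattern formation in the one-dimensional Gray-Scott model, \emph{Nonlinearity} 10 (1997), 523--563.

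\bibitem{GNN81} B. Gidas, W.-M. Ni and L. Nirenberg, Symmetry of positive solutions of nonlinear elliptic equations in $\R^n$, in \emph{Mathematical Analysis and Applications, Part A}, Academic Press, 1981, 369--402.

\bibitem{GS84} P. Gray and S. K. Scott, Autocatalytic reactions in the isothermal, continuous stirred tank reactor: oscillations and instabilities in the system $A+2B\to3B$; $B\to C$, \emph{Chem. Eng. Sci.} 39 (1984), 1087--1097.

\bibitem{Hen81} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{HL} V. Hern\'andez-Santamar\'ia and K. Le Balc'h, Local-controllability of the one-dimensional nonlocal Gray-Scott model with moving controls, arXiv:2004.11923.

\bibitem{Jon75} B. F. Jones, Jr., An approximation theorem of Runge type for the heat equation, \emph{Proc. Amer. Math. Soc.} 52 (1975), 289--292.

\bibitem{KK} I. Karafyllis and M. Krstic, Global stabilization of a class of nonlinear reaction-diffusion PDEs by boundary feedback, arXiv:1903.10449.

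\bibitem{KZ84} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.

\bibitem{Kwo89} M. K. Kwong, Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\R^n$, \emph{Arch. Rational Mech. Anal.} 105 (1989), 243--266.

\bibitem{NT93} W.-M. Ni and I. Takagi, Locating the peaks of least-energy solutions to a semilinear Neumann problem, \emph{Duke Math. J.} 70 (1993), 247--281.

\bibitem{PB} A. Patel and M. Biswas, Finite-dimensional internal stabilization of steady states of the Gray-Scott system, arXiv:2611.29261.

\bibitem{Pea93} J. E. Pearson, Complex patterns in a simple system, \emph{Science} 261 (1993), 189--192.

\bibitem{Pol72} J. C. Polking, Approximation in $L^p$ by solutions of elliptic partial differential equations, \emph{Amer. J. Math.} 94 (1972), 1231--1244.

\bibitem{RT75} J. Rauch and M. Taylor, Potential and scattering theory on wildly perturbed domains, \emph{J. Funct. Anal.} 18 (1975), 27--59.

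\bibitem{Rod} S. S. Rodrigues, Semiglobal exponential stabilization of nonautonomous semilinear parabolic-like systems, arXiv:1903.07667.

\bibitem{Son99} E. D. Sontag, Stability and stabilization: discontinuities and the effect of disturbances, arXiv:math/9902026.

\bibitem{Wei99} J. Wei, Existence, stability and metastability of point condensation patterns generated by the Gray-Scott system, \emph{Nonlinearity} 12 (1999), 593--616.

\end{thebibliography}

\end{document}
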